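# Computing Small Sets of Nondominated Policies in Reward-uncertain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regan and Boutilier (2010) showed that the nondominated policies of an MDP with imprecise rewards, and hence its minimax regret, can be computed in time polynomial in their number. That number can be exponential even when one policy is almost optimal for every feasible reward. We replace it by $N(\epsilon)$, the least number of policies that contain an $\epsilon$-optimal policy for every feasible reward. For a reward polytope of any dimension $d$ and an initial distribution $\beta$ of full support, we find at most $N(\epsilon)$ nondominated policies, in time polynomial in $N(\epsilon)$ and the input length, whose error is $O(\kappa d^3\log(2d+H/\epsilon))\cdot\epsilon$. Here $\kappa=1/((1-\gamma)\min_s\beta(s))$, $\gamma$ is the discount factor, and $H$ is the range of values. Minimax regret is obtained with the same additive error, and exact enumeration is the limiting case. Unless P = NP, the exponent of $\kappa$ cannot be lowered, a polynomial loss is necessary even for uniform $\beta$, and full support cannot be dropped.

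## Introduction

When the reward function of a Markov decision process (MDP) is only partly known, a natural goal is a policy whose worst-case regret is small. Minimizing this regret in an *imprecise-reward MDP* (IRMDP) is NP-hard (Xu and Mannor 2009). It reduces to linear programming, however, once we have the set $\Gamma$ of *nondominated* policies, those that are optimal for some feasible reward. The main result of Regan and Boutilier (2010) is a witness theorem and an algorithm, πWitness, that generates $\Gamma$ in time polynomial in the input and $|\Gamma|$. Oh and Kim (2011) made the dependence on $|\Gamma|$ linear.

Both papers observe in experiments that a small part of $\Gamma$ often suffices, and both offer heuristics for finding such a part. Regan and Boutilier (2011) add anytime error bounds. None of these methods is known to find a small approximating set quickly whenever one exists. Parr (1998) raised the same question for his algorithm for building policy caches. Nemesch et al. (2026) pose a similar goal, size bounds relative to the smallest approximation set, for parametric optimization.

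Guarantees of this type are known in other settings. Diakonikolas and Yannakakis (2008) compute nearly smallest convex Pareto sets for a fixed number of objectives, with much less loss of accuracy than we incur. Clarkson (1993) and Blum, Har-Peled, and Raichel (2016) approximate the convex hull of an explicit list of points; here that list would be the one we want to avoid generating. Bhattacharyya, Kannan, and Kumar (2023) work with an optimization oracle, but recover vertices under a separation assumption. Recent work on policy portfolios treats finite families of MDPs (Lutz et al. 2026) and uncertain transitions (Engelen et al. 2026).

We make three contributions.

First, for initial distributions of full support, we give a deterministic algorithm whose running time is polynomial in the input length and $N(\epsilon)\le|\Gamma|$. It returns at most $N(\epsilon)$ policies, with error $\epsilon$ times the factor stated in the abstract. To our knowledge, this is the first such guarantee for IRMDPs of unbounded reward dimension.

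Second, under the same assumption, we derive consequences for minimax regret and for choosing the best $k$ policies. We also exhibit IRMDPs on which our algorithm needs one policy, while exact enumeration and the usual largest-error rule need exponentially many.

Third, we show that a polynomial loss in accuracy is unavoidable unless P = NP, and that our dependence on $\kappa$ has the optimal exponent. We do not prove that our dependence on $d$ is optimal.

## Background

### Markov Decision Processes

We consider finite MDPs with states $S$, actions $A$, transition distributions $P_{sa}$, discount factor $\gamma<1$ and initial distribution $\beta$. Rewards $r\in\mathbb R^{S\times A}$ may have either sign, since adding a constant changes no regret.

A policy is identified with its vector $f$ of discounted occupancy frequencies, so that its value is $f\cdot r$. The frequencies of all policies, including nonstationary ones, form a polytope $\mathcal F$ with an explicit linear description. Its vertices come from deterministic stationary policies, which we simply call deterministic. The optimal value is (Puterman 1994)

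$$V(r)=\max_{f\in\mathcal F}f\cdot r=\min\{\beta\cdot v:\ v(s)\ge r(s,a)+\gamma P_{sa}\cdot v\ \ \forall s,a\}.\tag{1}$$

### Imprecise Reward MDPs

An IRMDP has a bounded polytope $\mathcal R=\{r:Cr\le b\}$ of feasible rewards. We write $d\ge1$ for its dimension and put $n=d+1$. Regret, max regret and minimax regret are

$$\rho_f(r)=V(r)-f\cdot r,\qquad MR(f)=\max_{r\in\mathcal R}\rho_f(r),\qquad MMR=\min_{f\in\mathcal F}MR(f).$$

Let $\Gamma\subseteq\mathcal F$ be the set of deterministic policies that have zero regret at some $r\in\mathcal R$. If all entries of all feasible rewards range over $[r_{\min},r_{\max}]$, then $H=(r_{\max}-r_{\min})/(1-\gamma)$ bounds every regret. When $\beta>0$ we put

$$\kappa=\frac1{(1-\gamma)\min_s\beta(s)}.$$

All data are rational, and $L$ is the binary length of the input, including the tolerance $\epsilon$ when one is given. We use two standard facts about linear programs (LPs) over pointed polyhedra (Schrijver 1986). If the optimum is finite, an optimal vertex can be found in polynomial time. The length of a vertex is polynomial in the number of variables and the length of the longest constraint, however many constraints there are.

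## Using Small Sets of Policies

The *error* of a finite nonempty set $G\subseteq\mathcal F$, and the least size of a set with a given error, are

$$\operatorname{err}(G)=\max_{r\in\mathcal R}\min_{f\in G}\rho_f(r),\qquad N(\epsilon)=\min\{|G|:\operatorname{err}(G)\le\epsilon\}.$$

The sets competing in $N(\epsilon)$ may contain randomized and dominated policies. Clearly $N(\epsilon)\le N(0)\le|\Gamma|$.

Given $G$, restricting the adversary to $G$ gives the program LP-ND2 of Regan and Boutilier (2010):

$$\min\ \delta\quad\text{subject to}\quad f\in\mathcal F,\qquad C^\top z_g=g-f,\quad z_g\ge0,\quad b\cdot z_g\le\delta\quad\forall g\in G.\tag{2}$$

**Observation 1.** *If $(\tilde f,\tilde\delta)$ is optimal in (2), then $\tilde\delta\le MMR\le MR(\tilde f)\le\tilde\delta+\operatorname{err}(G)$.*

*Proof.* By duality, (2) minimizes $\max_{g\in G,\,r\in\mathcal R}(g-f)\cdot r$ over $f$. For every $f$, this quantity lies between $MR(f)-\operatorname{err}(G)$ and $MR(f)$. ∎

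It therefore suffices to find a small set with small error. The obvious method repeatedly adds an optimal policy at a reward where the current error is largest. This is the idea behind the linear support algorithm (Cheng 1988) and its adaptation to IRMDPs (Regan and Boutilier 2011). It can fail badly, even if the worst reward is supplied for free.

**Proposition 1.** *For every $p\ge1$ there is an IRMDP with $p$ states, four actions, uniform $\beta$ and $\gamma=1/2$ such that $N(4^{1-p})=1$ and $N(0)\ge2^p$. From a suitable initial reward, the largest-error rule has error at least $1/p$ until it has added $2^p$ further policies.*

*Proof.* Make every state absorbing and put $\sigma=4^{-p}$. Rewards are parameterized by $(x,z)\in[-1,1]^p\times[0,1]$. At state $i$, the actions $0,+,-,*$ pay

$$0,\qquad \sigma-1+x_i,\qquad \sigma-1-x_i,\qquad 2\sigma-z/p,$$

respectively. No reward exceeds $2\sigma$, so always choosing $0$ has regret at most $4\sigma$.

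At $z=0$ the only optimal policy always chooses $*$. Start there. The regret of this policy at $(x,z)$ is

$$\frac2p\sum_i\max\{0,\ z/p-2\sigma,\ z/p-\sigma-1+|x_i|\}.$$

Its maximum is $2(1/p-\sigma)\ge1/p$, attained exactly at the $2^p$ corners with $z=1$ and $x\in\{\pm1\}^p$. At such a corner the only optimal policy follows the signs of $x$, which gives $N(0)\ge2^p$. That policy has regret at least $4/p$ at each of the other corners. So as long as one of these corners is unvisited, the error is unchanged and is attained only at unvisited corners. ∎

The rule fails because a policy that is optimal at an extreme reward may be useful nowhere else. We will give up a little value at that reward to obtain a policy that is useful more widely.

## Generating Small Sets of Nondominated Policies

Define the loss factor

$$\alpha(\epsilon)=1600\,\kappa\,n^3\log_2(2n+H/\epsilon).$$

**Theorem 1.** *There is a deterministic algorithm that, given an IRMDP with $\beta>0$ and a rational $\epsilon>0$, returns policies $G=\{f_1,\dots,f_k\}\subseteq\Gamma$ and rewards $m_1,\dots,m_k\in\mathcal R$ with the following properties.*

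1. *No policy in $\mathcal F$ has regret at most $\epsilon$ at two of the $m_j$. In particular, $k\le N(\epsilon)$.*
2. *For every $r\in\mathcal R$, some member of $G$ is within $\alpha(\epsilon)\epsilon$ of optimal from every start state. In particular, $\operatorname{err}(G)\le\alpha(\epsilon)\epsilon$.*
3. *After polynomial-time preprocessing, the algorithm solves $O\big(k(|S||A|+n^4\log(2n+H/\epsilon))\big)$ LPs. It produces its $j$th policy within time polynomial in $L$ and $j$, and halts within time polynomial in $L$ and $k$.*

The algorithm alternates between two steps. The first finds a reward at which all current policies are poor. The second, which is the new step, turns that reward into a policy. We use the constants

$$\theta=\frac1{12n},\qquad \eta=\frac{2n\epsilon}{\theta^2}=288n^3\epsilon,\qquad \Lambda=\lceil\log_2(2n+H/\epsilon)\rceil,\qquad \tau=\eta(2+3\Lambda).$$

### Finding a Witness

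The first step is the test of Regan and Boutilier (2010), itself adapted from Kaelbling, Littman, and Cassandra (1998), with a threshold added.

Let $f$ be the frequencies of a deterministic policy $\pi$. Its *local adjustment* $f^{s:a}\in\mathcal F$ takes action $a$ at time zero if the start state is $s$, and follows $\pi$ at all other times. Write $f[s]$ for the frequencies of $\pi$ from start state $s$, and $e^{s:a}$ for a unit vector. Then

$$f^{s:a}=f+\beta(s)\Big(e^{s:a}+\gamma\sum_{s'}P_{sa}(s')f[s']-f[s]\Big),$$

and so $(f^{s:a}-f)\cdot r=\beta(s)\big(Q^\pi_r(s,a)-V^\pi_r(s)\big)$, with the usual action and state values. For a set $G$ of deterministic policies and $f\in G$, consider the LP

$$\max\ \delta\quad\text{subject to}\quad r\in\mathcal R,\qquad\delta\le(f^{s:a}-f')\cdot r\quad\forall f'\in G.\tag{3}$$

**Lemma 1.** *If (3) has value greater than $\tau$, its optimal reward $w$ satisfies $\rho_{f'}(w)>\tau$ for all $f'\in G$. If (3) has value at most $\tau$ for all $f\in G$ and all $(s,a)$, then for each $r\in\mathcal R$ some member of $G$ is within $\kappa\tau$ of optimal from every state.*

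*Proof.* The first claim holds because $V(w)\ge f^{s:a}\cdot w$.

For the second, let $f$, with policy $\pi$, maximize $f\cdot r$ over $G$. Then

$$(f^{s:a}-f)\cdot r=\min_{f'\in G}(f^{s:a}-f')\cdot r\le\tau$$

for all $(s,a)$. The Bellman residual of $V_r^\pi$ is thus at most $\tau/\min_s\beta(s)$. The standard residual bound gives $V_r^*(s)-V_r^\pi(s)\le\kappa\tau$ for all $s$. ∎

### Stabilizing a Policy

Given a witness $w$, we want a policy $f$ that is good at $w$, together with a reward $m$, such that *every* policy that is $\epsilon$-optimal at $m$ has roughly the same regret as $f$ on all of $\mathcal R$. We find them by a local search over a policy and a simplex of rewards.

A *simplex* is a tuple $Y=(y_1,\dots,y_n)$ of affinely independent points of $\mathcal R$. Each $r\in\mathcal R$ has barycentric coordinates $\lambda_i(r)$ with respect to $Y$. These are affine in $r$ and satisfy $r=\sum_i\lambda_i(r)y_i$ and $\sum_i\lambda_i(r)=1$. Replacing $y_i$ by $y$ multiplies the $d$-dimensional volume of $Y$ by $|\lambda_i(y)|$.

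Awerbuch and Kleinberg (2008) show how to find, with polynomially many linear optimizations over a compact set, a basis drawn from that set in which all its points have coefficients in $[-2,2]$. Applied to $\{1\}\times\mathcal R$ within its linear span, this gives a simplex $Y^0$ of vertices of $\mathcal R$ whose barycentric coordinates satisfy $|\lambda_i^0(r)|\le2$ on $\mathcal R$. Computing $Y^0$ is our preprocessing. We normalize volume so that $\operatorname{vol}(Y^0)=1$. Every simplex $Y$ then has

$$\operatorname{vol}(Y)=\big|\det[\lambda^0_i(y_j)]\big|\le2^nn!\le(2n)^n.\tag{4}$$

> **Algorithm 1: stabilize($w$)**
>
> Let $f$ be a deterministic optimal policy for $w$, and let $Y=Y^0$. Repeat:
>
> 1. Compute
> $$D_i=\eta+\rho_f(y_i),\qquad u=\frac n\eta w+\sum_i\frac{y_i}{D_i},\qquad W=\frac n\eta+\sum_i\frac1{D_i}.$$
> 2. *Simplex move.* If some $i$ and $y\in\mathcal R$ satisfy $D_i|\lambda_i(y)|>2(\eta+\rho_f(y))$, replace $y_i$ by $y$.
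> 3. *Policy move.* Otherwise, for each $i$ and $t\in\{\theta,-\theta\}$, compute a deterministic optimal policy $g$ for the reward $u-ty_i/D_i$. If one of these satisfies $(g-f)\cdot(u-ty_i/D_i)>2\theta^2$, replace $f$ by that $g$.
> 4. If neither move applies, return $f$ and $m=u/W$.

To carry out Step 2, use the fixed polyhedron

$$\mathcal Q=\{(y,v):y\in\mathcal R,\ v(s)\ge y(s,a)+\gamma P_{sa}\cdot v\ \ \forall s,a\}.$$

It is pointed, because $\mathcal R$ is bounded and $\gamma<1$. For each $i$ and each sign, maximize

$$\pm D_i\lambda_i(y)-2(\eta+\beta\cdot v-f\cdot y)$$

over $\mathcal Q$. By (1), the maxima are finite, and a simplex move exists exactly when one of them is positive. We then take $y$ from an optimal vertex. One pass of the loop thus solves $O(n)$ LPs.

The analysis uses the potential

$$\Psi(f,Y)=\frac n\eta\rho_f(w)+\sum_{i=1}^n\ln\Big(1+\frac{\rho_f(y_i)}\eta\Big)-\ln\operatorname{vol}(Y),$$

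which the algorithm never has to evaluate. The first term keeps $f$ good at $w$. The others favor policies that are good on a large simplex. The simplex move is a weighted form of the exchange step of Awerbuch and Kleinberg. The policy move is a perturbed linearization step, in the spirit of the concave-convex procedure (Yuille and Rangarajan 2003).

**Lemma 2.** *For $w\in\mathcal R$, Algorithm 1 makes at most $144n^3\Lambda$ moves. Its output satisfies $f\in\Gamma$, $m\in\mathcal R$ and $\rho_f(w)\le\eta\Lambda$.*

*Proof.* The vectors $u$ and $u-ty_i/D_i$ are positive combinations of $w,y_1,\dots,y_n$, and the weights in $u$ sum to $W$. Hence $m\in\mathcal R$, and every policy used is optimal for a point of $\mathcal R$.

A simplex move has $\lambda_i(y)\neq0$, so $Y$ remains a simplex. It changes $\Psi$ by

$$\ln\frac{\eta+\rho_f(y)}{D_i|\lambda_i(y)|}<-\ln2<-\theta^2.$$

Now consider a policy move from $f$ to $g$ that uses $i$ and $t$. Put $x_j=(f-g)\cdot y_j/D_j$, so that $1+x_j=(\eta+\rho_g(y_j))/D_j>0$. We have $\ln(1+x_j)\le x_j$ for every $j$. For $j=i$, apply $\ln z\le z-1$ to $z=(1-t)(1+x_i)$. Since $|t|\le1/2$, this gives

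$$\ln(1+x_i)\le(1-t)x_i-t-\ln(1-t)\le x_i-tx_i+\theta^2.$$

Therefore

$$\begin{aligned}\Psi(g,Y)-\Psi(f,Y)&=\frac n\eta(f-g)\cdot w+\sum_j\ln(1+x_j)\\&\le(f-g)\cdot(u-ty_i/D_i)+\theta^2<-\theta^2.\end{aligned}$$

Initially $\Psi\le n\ln(1+H/\eta)$. By (4), we always have $\Psi\ge(n/\eta)\rho_f(w)-n\ln(2n)$. So after $T$ moves,

$$T\theta^2+\frac n\eta\rho_f(w)\le n\ln\big(2n(1+H/\eta)\big)\le n\Lambda.$$

Both terms on the left are nonnegative, which gives both bounds. ∎

The next lemma is the reason for the construction. It is analogous to the stability of slacks within a Dikin ellipsoid in interior-point theory (Nesterov and Nemirovskii 1994).

**Lemma 3.** *Let Algorithm 1 return $(f,m)$. If $g\in\mathcal F$ and $\rho_g(m)\le\epsilon$, then for every $r\in\mathcal R$,*

$$\tfrac12\big(\eta+\rho_f(r)\big)\ \le\ \eta+\rho_g(r)\ \le\ \tfrac32\big(\eta+\rho_f(r)\big).$$

*Proof.* Put $x_i=(f-g)\cdot y_i/D_i$. No policy move applies, and Step 3 optimizes over all of $\mathcal F$. Hence $(g-f)\cdot u+tx_i\le2\theta^2$ for every $i$ and both values of $t$. Also $u=Wm$, $W\le2n/\eta$, and $(f-g)\cdot m\le\rho_g(m)\le\epsilon$. It follows that

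$$\theta|x_i|\le2\theta^2+W(f-g)\cdot m\le2\theta^2+\frac{2n\epsilon}\eta=3\theta^2,$$

so $|x_i|\le3\theta=1/(4n)$.

No simplex move applies either, so $D_i|\lambda_i(r)|\le2(\eta+\rho_f(r))$ for every $i$. Expanding $r$ in barycentric coordinates gives

$$|\rho_g(r)-\rho_f(r)|=|(f-g)\cdot r|=\Big|\sum_i\lambda_i(r)D_ix_i\Big|\le\tfrac12\big(\eta+\rho_f(r)\big).\qquad∎$$

### The Stabilized Witness Algorithm

> **Algorithm 2: stabilized witness**
>
> Let $w_1$ be a vertex of $\mathcal R$. Start with $G$ and the agenda empty. For $j=1,2,\dots$:
>
> 1. Compute $(f_j,m_j)=$ **stabilize**$(w_j)$. Add $f_j$ to $G$, and add all triples $(f_j,s,a)$ to the agenda.
> 2. Solve (3) for the triples on the agenda in turn, deleting each one whose value is at most $\tau$.
> 3. As soon as a value exceeds $\tau$, take $w_{j+1}$ from an optimal vertex and go to the next $j$. If the agenda becomes empty, return $G$ and the $m_j$.

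*Proof of Theorem 1.* Suppose that $i<j$ and that some $g\in\mathcal F$ has regret at most $\epsilon$ at both $m_i$ and $m_j$. Apply Lemma 3 to $(f_i,m_i)$ and to $(f_j,m_j)$, both at the reward $w_j$, and then apply Lemma 2:

$$\eta+\rho_{f_i}(w_j)\le2\big(\eta+\rho_g(w_j)\big)\le3\big(\eta+\rho_{f_j}(w_j)\big)\le3\eta(1+\Lambda).$$

Thus $\rho_{f_i}(w_j)\le\tau$, contradicting the choice of $w_j$ and Lemma 1. A set of error at most $\epsilon$ therefore needs a different policy for each $m_j$. The algorithm stops after $k\le N(\epsilon)$ rounds, which proves part 1.

The value of (3) cannot increase as $G$ grows. At termination it is thus at most $\tau$ for every triple, and Lemma 1 bounds the error from every state by $\kappa\tau$. Put $\ell=\log_2(2n+H/\epsilon)\ge2$. Then

$$\tau\le288n^3\epsilon(5+3\ell)\le1600n^3\ell\epsilon,$$

which proves part 2.

Program (3) is solved $k|S||A|$ times with a deletion and $k-1$ times without. By Lemma 2, each of the $k$ stabilizations solves $O(n^4\Lambda)$ LPs. The same counts, with $j$ in place of $k$, bound the work up to the $j$th policy.

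It remains to check that the numbers stay short. Every stored policy is deterministic, so its frequencies and local adjustments have length polynomial in $L$. Every $y_i$ comes from a vertex of $\mathcal R$ or $\mathcal Q$. Every $w_j$ comes from a vertex of $\mathcal R$ or of (3), whose individual constraints have length polynomial in $L$. These bounds do not depend on the number of iterations. All other quantities are computed afresh from these objects by rational arithmetic and LPs. This proves part 3. ∎

If the given $\beta$ has zeros or tiny entries, we can run the algorithm with the uniform distribution instead, for which $\kappa=|S|/(1-\gamma)$. By part 2, the error bound then holds for every initial distribution. The benchmark becomes $N(\epsilon)$ for the uniform distribution. This is at most the size of any set that offers, for each reward, a policy that is $\epsilon$-optimal from all states.

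### Minimax Regret and Policy Budgets

**Corollary 1.** *Consider IRMDPs with $\beta>0$.*

1. *In time polynomial in $L$ and $N(\epsilon)$, we can compute an interval of length at most $\alpha(\epsilon)\epsilon$ that contains $MMR$, and a policy whose max regret lies in that interval.*
2. *On any class of IRMDPs where $\kappa$ is polynomial in $L$ and $N(\epsilon)$ is polynomial in $L$ and $H/\epsilon$, minimax regret can be approximated within $\delta H$ in time polynomial in $L$ and $1/\delta$, for $0<\delta<1$.*
3. *A smallest set of error zero, and the exact minimax regret, can be computed in time polynomial in $L$ and $N(0)\le|\Gamma|$.*
4. *Let $\epsilon_k$ be the least error of a set of at most $k$ policies. In time polynomial in $L$ and $k$, we can find at most $k$ members of $\Gamma$ with error at most $2\alpha(\epsilon_k)\epsilon_k$. If $\epsilon_k=0$, their error is zero.*

*Proof.* Part 1 combines Theorem 1 with Observation 1.

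Put $E(\epsilon)=\alpha(\epsilon)\epsilon$. This function is increasing, tends to zero with $\epsilon$, and satisfies $E(2\epsilon)\le2E(\epsilon)$. For part 2, choose $\epsilon=2^{-j}H$ with $E(\epsilon)\le\delta H$. We can do so with $H/\epsilon$ polynomial in $\kappa$, $n$ and $1/\delta$.

For part 3, let $G$ be any nonempty set of deterministic policies. Its error is the maximum, over deterministic $g$, of

$$\max\{\delta:\ r\in\mathcal R,\ \delta\le(g-f)\cdot r\ \ \forall f\in G\}.$$

By the bound on the length of vertices, this error is either zero or at least $2^{-B}$, where $B$ is a fixed polynomial in $L$ that does not depend on $G$. Choose $\epsilon_0=2^{-J}H$ with $E(\epsilon_0)<2^{-B}$ and $J$ polynomial in $L$. Run with this tolerance, Algorithm 2 returns a set of error zero and size at most $N(\epsilon_0)\le N(0)$. Program (2) then gives $MMR$.

For part 4, run Algorithm 2 with $\epsilon=H,H/2,\dots,\epsilon_0$, aborting a run if it produces $k+1$ policies. The first run finishes because $N(H)=1$. If every run finishes, as happens when $\epsilon_k=0$, the last one has error zero. Otherwise let $\epsilon$ be the tolerance of the first aborted run. Then $N(\epsilon)>k$, so $\epsilon<\epsilon_k$. The preceding run has error at most $E(2\epsilon)\le2E(\epsilon_k)$. ∎

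Part 3 recovers the output-polynomial guarantee of πWitness. The improvement over it can be exponential. On the instances of Proposition 1, Algorithm 2 with $\epsilon=4^{1-p}$ runs in time polynomial in $p$ and returns a single policy of max regret $p^{O(1)}4^{-p}$.

## Limits of Approximation

We now ask how much of the factor $\alpha(\epsilon)$ is needed. Say that an algorithm has *loss* $a$ if, given an IRMDP and $\epsilon>0$, it outputs a number within $a\epsilon$ of $MMR$ in time polynomial in $L$ and $N(\epsilon)$. For $\beta>0$, Corollary 1 achieves loss $\kappa\cdot\operatorname{poly}(L)$. By Observation 1, any algorithm that builds a set of error $a\epsilon$ within this time bound gives loss $a$.

**Theorem 2.** *Assume P ≠ NP, and fix $0<\delta<1$ and a polynomial $q$. The following hold even for two actions and $\gamma=1/2$.*

1. *No algorithm has loss $\kappa^{1-\delta}q(L)$ on IRMDPs with $\beta>0$.*
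2. *No algorithm has loss $|S|^{1-\delta}$ on IRMDPs with uniform $\beta$.*
3. *If $\beta$ is a point mass, no algorithm computes $MMR$, or lists $\Gamma$, in time polynomial in $L$ and $|\Gamma|$.*

*Proof.* Take a graph on $p\ge3$ vertices with independence number $\iota$. Define

$$X=\{x\in[-1,1]^p:\ x_i+x_j\le0\text{ for every edge }ij\},\qquad h(x)=\sum_i\max(x_i,0).$$

The positive coordinates of a point of $X$ form an independent set. Conversely, the vector equal to $1$ on an independent set and $-1$ elsewhere lies in $X$. Hence $\max_Xh=\iota$.

*Part 1.* Given an integer $1\le K\le p$, we will decide whether $\iota\ge K$. Use states $s_0,s_1,\dots,s_p$ and an absorbing sink with zero reward. Rewards are parameterized by $x\in X$.

- At $s_i$, for $i\ge1$, action 0 pays $0$ and action 1 pays $x_i$. Both lead to the sink.
- At $s_0$, action *stop* pays $(K-\frac12)/(2p)$ and leads to the sink. Action *go* pays $0$ and leads to a uniformly random $s_i$ with $i\geq1$. Its optimal action value is $h(x)/(2p)$.

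Give initial probability $\mu=2^{-p}$ to each state other than $s_0$. Then $\beta(s_0)\ge1/2$ and $\kappa=2^{p+1}$. Put $\epsilon=p\mu$.

If $\iota<K$, then *stop* is strictly optimal for every $x$. The policy that stops at $s_0$ and takes action 0 elsewhere has regret $\mu h(x)\le\epsilon$. So $N(\epsilon)=1$ and $MMR\le\epsilon$.

If $\iota\ge K$, then *stop* loses at least $1/(4p)$ at a maximizer of $h$, and *go* loses at least $1/(4p)$ at $x=0$. Every policy takes one of these actions with probability at least $1/2$. So $MMR\ge1/(16p)$.

The supposed loss $a$ satisfies $(1+a)\epsilon\le2^{-\delta p}p^{O(1)}$, which is below $1/(64p)$ for large $p$. Run the algorithm for the time it is allowed when $N(\epsilon)=1$. It halts within this time with an answer below $1/(32p)$ exactly when $\iota<K$. This decides an NP-hard problem in polynomial time.

*Part 2.* Keep only $s_1,\dots,s_p$, with the same rewards, make them absorbing, and let $\beta$ be uniform. Then $V(x)=2h(x)/p$. Always taking action 0 has max regret $2\iota/p$.

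Consider a policy that takes action 1 at $s_i$ with probability $c_i$. It has regret $2\sum_ic_i/p$ at $x=(-1,\dots,-1)$, and regret at least $2(\iota-\sum_ic_i)/p$ at a maximizer of $h$. Consequently

$$\iota/p\le MMR\le2\iota/p,\qquad N(2\iota/p)=1.$$

Suppose an algorithm has loss $a=p^{1-\delta}$. For $j=1,\dots,p$, run it with $\epsilon=2j/p$ for the time it is allowed when $N(\epsilon)=1$. Let $j^*$ be the least $j$ for which it halts with an answer of at most $(1+a)\epsilon$. The choice $j=\iota$ qualifies, so $j^*\le\iota$. Also $\iota/p\le MMR\le(1+2a)\,2j^*/p$. Thus $j^*$ approximates $\iota$ within a factor $2+4a$, which is at most $p^{1-\delta/2}$ for large $p$. Approximating the independence number within $p^{1-\delta'}$ is NP-hard for every $\delta'>0$ (Zuckerman 2007).

*Part 3.* Use the construction of part 1 with $\mu=0$. If $\iota<K$, then $MMR=0$ and every nondominated policy stops at once. The only remaining choice is the action at the sink, so $|\Gamma|\le2$. If $\iota\ge K$, then $MMR\ge1/(16p)$ as before. Running the supposed algorithm for the time allowed when $|\Gamma|\le2$ distinguishes the two cases. If it lists $\Gamma$, we obtain $MMR$ from (2). ∎

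Regan and Boutilier (2010) assume $\beta>0$, and a footnote there suggests that the assumption is only a convenience. Part 3 shows that, when policies are identified with their occupancy frequencies, their running-time guarantee depends on it.

## Conclusion

For initial distributions of full support, the cost of approximating minimax regret is governed by the size of the smallest approximating set of policies, which can be exponentially smaller than the nondominated set. The stabilized witness algorithm finds a set no larger than the smallest one of error $\epsilon$. Its own error is $\alpha(\epsilon)\epsilon$, and it supplies rewards that certify the bound on its size.

Several questions remain. The exponent of $\kappa$ is optimal unless P = NP, but our lower bounds do not match the factor $d^3$, and we do not know whether the logarithm is needed. Allowing polynomially more than $N(\epsilon)$ policies may reduce both. Our constants are large and we have run no experiments, so the practical value of stabilization, for example in reward elicitation, is untested.
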